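\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Constrained Optimal Smoothing in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
We prove that the optimal smoother under a shape constraint can be computed to accuracy $\eps$ in time polynomial in the binary length of the data and in $\log(1/\eps)$. The Reproducing Kernel Hilbert Space (RKHS) is fixed. It is a Sobolev space of any order $m$ on $[0,1]$, whose norm has constant rational coefficients; this covers spline kernels and half-integer Mat\'ern kernels with rational parameters. The constraint is a lower bound on one derivative of order $k<m$, such as positivity, monotonicity or convexity. The error is measured in the RKHS norm, the output satisfies the constraint exactly, and nothing is assumed about the set where the constraint is active. The proof combines a bound on the boundary of this set, uniform in the data, with an adaptive discretization. It also shows that the Maximum A Posteriori (MAP) of a constrained Gaussian process of dimension $O(\log^4(1/\eps))$ is within $\eps$ of the smoother.

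\bigskip
\noindent\textbf{Keywords: smoothing; inequality constraints; Reproducing Kernel Hilbert Space; adaptive discretization; complexity; Bayesian estimation}

\section{Introduction}

Let $H$ be an RKHS of functions on $[0,1]$ with kernel $K$, and let $C$ be a nonempty closed convex subset of $H$. For data $(x_i,y_i)$, $1\le i\le n$, the constrained optimal smoother $\hu$ is the minimizer over $C$ of
\begin{equation}\label{smoothing}
\|u\|_H^2+\frac1{\sigma^2}\sum_{i=1}^n(u(x_i)-y_i)^2 .
\end{equation}
When $C=H$, Kimeldorf and Wahba \cite{KW} identified $\hu$ with a Gaussian posterior mean, and one linear system of size $n$ determines it. For a general $C$, Micchelli and Utreras \cite{MU} replaced this system by
\begin{equation}\label{MUeq}
\hu=P_C\Big(\sum_{i=1}^n\alpha_iK(\cdot,x_i)\Big),\qquad \sigma^2\alpha_i+\hu(x_i)=y_i,
\end{equation}
where $P_C$ is the projection onto $C$. There are still $n$ unknowns, but every evaluation of $P_C$ is an infinite-dimensional problem. Bay and Grammont \cite{BG}, following Andersson and Elfving \cite{AE}, single out this projection as the obstacle to an algorithm. They avoid it by a piecewise linear discretization, whose solution converges to $\hu$ and is the MAP of a finite-dimensional Gaussian process. This leaves the question of how much work is needed to obtain $\hu$ with a given accuracy.

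Take a norm of Sobolev order $m$ and a constraint on the derivative of order $k$. Special methods exist when $m-k$ is small. For convex cubic splines ($m=k=2$) the projection is a positive part, and Dontchev, Qi and Qi \cite{DQQ} proved the superlinear convergence of Newton's method for the interpolation problem. Monotone cubic splines ($m=2$, $k=1$) have an explicit finite structure, used in \cite{AE} and by Maad Sasane \cite{MS}.

For general orders, the error bounds known to us are algebraic. Grammont, Bachoc and L\'opez-Lopera \cite{GBL} bound the error of the scheme of \cite{BG} by $O(\delta^{\beta/4})$, for a mesh size $\delta$ and a $\beta$-H\"older kernel, when the kernel interpolant of the discrete solution is feasible. Aubin-Frankowski and Szab\'o \cite{AS} tighten the constraint on a covering of the domain. Guarantees of this kind require a number of unknowns which is a power of $1/\eps$. Papp and Alizadeh \cite{PA} and Arai and Kitahara \cite{AK} impose the constraint exactly, but inside a prescribed spline space. Exchange methods for related problems converge linearly when the active points are finite in number and nondegenerate (Flinth, de Gournay and Weiss \cite{FGW}). This cannot be assumed here. The constraint may be active on intervals, and Robbins \cite{Ro} showed that isolated contact points can accumulate, in a control problem which is the local form of the case $m=4$, $k=1$.

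Our aim is to reduce the cost from a power of $1/\eps$ to a power of $\log(1/\eps)$, for all data. We treat Sobolev norms with constant coefficients and the constraint $u^{(k)}\ge b$, for all $0\le k<m$. Section 3 shows that the boundary of the contact set is covered by $O(n\log^2(2/h))$ intervals of length $h$, whatever the data (Theorem \ref{cover}). Sections 4 and 5 construct subdivisions whose error bound is halved at each step, while the number of nodes grows at most like the cube of the number of steps (Theorem \ref{conv}). Section 6 contains the main result (Theorem \ref{main}): for a fixed norm with rational coefficients, both the projection in (\ref{MUeq}) and $\hu$ are computable in polynomial time. Section 7 returns to the Bayesian model.

Several tools are borrowed. The alternation of refinement and coarsening comes from adaptive finite elements for linear equations, in the work of Binev, Dahmen and DeVore \cite{BDD} and of Canuto, Nochetto, Stevenson and Verani \cite{CNSV}. Geometric meshes were analysed by Gui and Babu\v ska \cite{GB}, and one-sided approximation for variational inequalities by Mosco and Strang \cite{MoS}. Proposition \ref{attract} is an energy argument of the kind used by Bernis \cite{Be} to prove compactness of supports.

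\section{Framework of Shape-Constrained Smoothing}

We suppose that $H$ is the Sobolev space $W^{m,2}(0,1)$, with an equivalent norm given by
\begin{equation}\label{H1}\tag{$H1$}
(u,w)_H=\sum_{j=0}^m a_j\int_0^1u^{(j)}w^{(j)}\,dt+S(u,w),\qquad a_j\in\RR,\quad a_m=1,
\end{equation}
where $S$ is a symmetric bilinear form in the derivatives of order $<m$ at $0$ and $1$. The condition $a_m=1$ only rescales $\sigma$. By integration by parts, (\ref{H1}) covers $\int_0^1(Lu)^2$ plus a positive definite form in $u(0),\dots,u^{(m-1)}(0)$, for any monic operator $L$ of order $m$ with constant coefficients. The choice $L=D^m$ gives the spline kernels, and $L=(D+\theta)^m$, $\theta>0$, gives the Mat\'ern kernels of smoothness $m-1/2$. The constraint is
\begin{equation}\label{H2}\tag{$H2$}
C=\{u\in H:\ u^{(k)}\ge b\ \text{ on }[0,1]\},\qquad b\in\RR,\quad k\ge0,\quad r:=m-k\ge1 .
\end{equation}
Both hypotheses are in force from now on.

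The letter $c$, and the constant implied by $\lesssim$, depend only on the inner product and on $k$. We write $\Pi_d$ for the polynomials of degree at most $d$, $I_x$ for integration from $x$, and $I=I_0$. For an interval $V$, we denote by $|V|$ its length, by $V^\circ$ its interior, by $\lambda V$ the concentric interval of length $\lambda|V|$, and by $\|f\|_V$ the norm of $f$ in $L^\infty(V)$.

To treat smoothing and projection together, let $n\ge1$, $\omega\ge0$, $\gamma\in\RR^n$, and set
\[
(u,w)_*=(u,w)_H+\omega\sum_iu(x_i)w(x_i),\qquad \ell_u(w)=(u,w)_*-\sum_i\gamma_iw(x_i).
\]
We consider
\begin{equation}\label{P}\tag{$P$}
\min_{u\in C}J(u),\qquad J(u)=\|u\|_*^2-2\sum_i\gamma_iu(x_i).
\end{equation}
For $\omega=\sigma^{-2}$ and $\gamma_i=y_i/\sigma^2$, this is (\ref{smoothing}) up to an additive constant. For $\omega=0$, the solution is $P_C(\sum_i\gamma_iK(\cdot,x_i))$. By strong convexity (\ref{P}) has a unique solution, still denoted by $\hu$. We put
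\begin{gather*}
v=\hu^{(k)}-b\ge0,\qquad Z=\{v=0\},\qquad \alpha_i=\gamma_i-\omega\hu(x_i),\\
\kappa=1+n\omega,\qquad B=\kappa\Big(1+|b|+\sum_i|\gamma_i|\Big).
\end{gather*}
The function $v$ is continuous, and $\|u\|_H\le\|u\|_*\lesssim\sqrt\kappa\,\|u\|_H$.

\begin{prop}\label{mult} \textbf{The multiplier.}
There is a finite measure $\mu\ge0$, carried by $Z$, such that
\begin{equation}\label{kkt}
\ell_{\hu}(w)=(\hu,w)_H-\sum_i\alpha_iw(x_i)=\int w^{(k)}d\mu\qquad(w\in H).
\end{equation}
For every $u\in C$,
\begin{equation}\label{gap}
J(u)-J(\hu)=\|u-\hu\|_*^2+2\int(u-\hu)^{(k)}d\mu\ \ge\ \|u-\hu\|_*^2 .
\end{equation}
Moreover
\begin{equation}\label{bounds}
\|\hu\|_*+\sum_i|\alpha_i|+\mu([0,1])\lesssim B .
\end{equation}
\end{prop}

\begin{proof}
If $w^{(k)}\ge0$, then $\hu+w\in C$ and $\ell_{\hu}(w)\ge0$. Hence $\ell_{\hu}$ is a positive linear functional of $w^{(k)}\in W^{r,2}$. This space contains the constants and is dense in the continuous functions, so the Riesz theorem gives $\mu$. The function $u^\flat=bt^k/k!$ belongs to $C$, so $0\le\ell_{\hu}(u^\flat-\hu)=-\int v\,d\mu$. Thus $\mu$ is carried by $Z$, and (\ref{gap}) follows by expanding $J$.

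Since $\ell_{\hu}(u^\flat-\hu)=0$, we have $\|u^\flat-\hu\|_*^2=\ell_{u^\flat}(u^\flat-\hu)$, which gives $\|\hu\|_*\lesssim\sqrt\kappa\,|b|+\sum|\gamma_i|$. Finally $\sum|\alpha_i|\le\sum|\gamma_i|+\sqrt{n\omega}\,\|\hu\|_*$, and (\ref{kkt}) with $w=t^k/k!$ bounds the mass of $\mu$.
\end{proof}

An approximation of $\hu$ gives an approximation of a primitive of $\mu$. For $u\in H$, define $g_u\in L^2(0,1)$ by
\[
\int_0^1g_u\,\phi\,dt=(-1)^r\ell_u(I^m\phi)\qquad(\phi\in L^2).
\]
By Fubini's theorem, $g_u$ is an explicit linear combination of the $u^{(j)}$, their repeated primitives, monomials and the truncated powers $(x_i-t)_+^{m-1}$. For $g:=g_{\hu}$, equation (\ref{kkt}) gives
\begin{equation}\label{g}
g(t)=(-1)^r\int_{(t,1]}\frac{(s-t)^{r-1}}{(r-1)!}\,d\mu(s),\qquad g^{(r)}=\mu\ \text{ in }(0,1).
\end{equation}
Since $\ell_u-\ell_{\hu}=(u-\hu,\cdot)_*$,
\begin{equation}\label{gstab}
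\|g_u-g\|_{L^2}\lesssim\sqrt\kappa\,\|u-\hu\|_* .
\end{equation}

\section{Contact Set of the Optimal Smoother}

Let $\Delta_0=\{0,1,x_1,\dots,x_n\}$ and $\Sigma=\Delta_0\cup\partial Z$. The purpose of this section is to show that $\Sigma$ is small, uniformly in the data. Define
\[
\cP=\sum_{j=0}^m(-1)^ja_jD^{2j},\qquad \cA=\sum_{j=0}^r(-1)^ja_{k+j}D^{2j}.
\]
On each component of $[0,1]\setminus\Delta_0$ we have, in the sense of distributions,
\begin{equation}\label{local}
\cP\hu=(-1)^k\mu^{(k)},\qquad \cA v=\mu-p .
\end{equation}
The first equation is (\ref{kkt}), and the second defines $p$. If $k=0$, then $p=a_0b$. If $k\ge1$, differentiating and comparing the two equations gives $p^{(2k)}=\sum_{j<k}(-1)^{j+k}a_jD^{2j}(v+b)$. In both cases, for each point $x$ of the component there is $p_x\in\Pi_{2k}$ such that
\[
p=p_x+\sum_{j<k}(-1)^{j+k}a_jI_x^{2k-2j}v .
\]
In particular $p$ is continuous and, for every subinterval $V$ containing $x$,
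\begin{equation}\label{memory}
\|p-p_x\|_V\lesssim\|v\|_V .
\end{equation}
It also follows that $v^{(2r-1)}$ has locally bounded variation. On a component of $[0,1]\setminus\Sigma$, either $v>0$ and $\mu=0$, or $v=0$ and $\mu$ has density $p_x$. As $r+2k<2m$,
\begin{equation}\label{gpoly}
g\in\Pi_{2m-1}\ \text{ on each component of }[0,1]\setminus\Sigma .
\end{equation}

We recall a standard estimate. Let $\mathcal L$ be $\cA$ or $\cP$, and let $s$ be its order. Its causal fundamental solution $G$ satisfies $|G^{(i)}(t)|\lesssim|t|^{s-1-i}$ for $i<s$ and $|t|\le1$. If $|V|=\rho\le1$ and $\mathcal Lf$ is a finite measure on $V^\circ$, then
\begin{equation}\label{ode}
\max_{i<s}\rho^i\|f^{(i)}\|_V\lesssim\rho^{-1}\int_V|f|+\rho^{s-1}|\mathcal Lf|(V^\circ).
\end{equation}
Indeed, after subtracting $G*\mathcal Lf$ we may assume $\mathcal Lf=0$, and (\ref{ode}) is then an equivalence of norms in dimension $s$. It is uniform in $\rho$ because, once $V$ is rescaled to $[0,1]$, the equation is monic with coefficients in a compact set.

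We fix a small rational number $\rho_0>0$, depending only on the inner product and on $k$; the conditions on it appear in the next two proofs. A compact interval in $[0,1]\setminus\Delta_0$ of length at most $\rho_0$ is called \emph{admissible}. An admissible interval is called \emph{rich} if its ends belong to $Z$ and it contains at least $2r+1$ points of $Z$.

\begin{prop}\label{rich} \textbf{Intervals with many contacts.}
An admissible interval on which $p<0$ contains at most $2r$ points of $Z$. If $V$ is rich and $x\in V$, then
\begin{equation}\label{richeq}
\|v\|_V\le|V|^{2r}\|p\|_V,\qquad \|p-p_x\|_V\le\tfrac12\,5^{-2k}\|p_x\|_V .
\end{equation}
\end{prop}

\begin{proof}
On a sufficiently short interval, P\'olya's factorization \cite{Po} gives
\[
(-1)^r\cA=w_{2r}Dw_{2r-1}D\cdots Dw_0
\]
with smooth positive functions $w_i$. By translation invariance it holds on every interval of length $\rho_0$. Suppose that $f$ is continuous there and that the measure $\cA f$ is bounded below by a positive constant. Then $f_1=w_{2r-2}D\cdots Dw_0f$ has at most two zeros, because $w_{2r-1}f_1'$ is strictly monotone. By Rolle's theorem, $f$ has at most $2r$ zeros. The choice $f=v$ proves the first assertion.

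Let $V$ be rich, and let $t\in V$ with $v(t)>0$. Take $2r+1$ points of $Z\cap V$, including both ends. Discard the first or the last one, so that the remaining points $z_i$ satisfy $(-1)^r\prod_i(t-z_i)<0$. A smooth function $\phi$ vanishing at the $z_i$ satisfies $\|\phi^{(i)}\|_V\le|V|^{2r-i}\|\phi^{(2r)}\|_V$ for $i\le2r$. Hence, for small $\rho_0$,
\[
\|\cA\phi-(-1)^r\phi^{(2r)}\|_V\le\tfrac13\|\phi^{(2r)}\|_V .
\]
The problem $\cA\phi=1$, $\phi(z_i)=0$, therefore has a unique solution, and $\frac12\le(-1)^r\phi^{(2r)}\le\frac32$. The remainder formula for Lagrange interpolation gives $-|V|^{2r}\le\phi(t)<0$.

Put $\lambda=v(t)/|\phi(t)|$. The function $f=v+\lambda\phi$ has $2r+1$ zeros, and $\cA f=\mu-p+\lambda$. By the first paragraph $\lambda\le\|p\|_V$, which is the first inequality in (\ref{richeq}). With (\ref{memory}) it gives $\|p-p_x\|_V\le c\rho_0^{2r}\|p\|_V$, and the second inequality follows for small $\rho_0$.
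\end{proof}

The next proposition says that, where $p$ is positive and of constant order, the contact points can be close together only near a single interval.

\begin{prop}\label{attract} \textbf{Spacing of the contacts.}
Let $W$ be admissible, and suppose that $0<\beta\le p\le\Gamma\beta$ on $W$. There is a nonempty closed interval $F\subset W$, possibly a single point, such that $v=0$ on $F^\circ$ and
\begin{equation}\label{attracteq}
\dist(t,F)\le c_\Gamma|V|\qquad\text{for every rich }V\subset W\text{ and every }t\in V.
\end{equation}
\end{prop}

\begin{proof}
In this proof the constants may also depend on $\Gamma$. Let $t_W$ be the left end of $W$, let $\lambda=1+\max_j|a_j|$, and set
\[
E=\sum_{j=1}^ra_{k+j}\sum_{i=0}^{j-1}(-1)^iv^{(j-1-i)}v^{(j+i)}+\lambda(t-t_W)\sum_{j<r}(v^{(j)})^2 .
\]
The inner sums telescope under differentiation, so the derivative of the double sum is $\sum_{j\le r}a_{k+j}(v^{(j)})^2-v\cA v$. Since $v\mu=0$, we have $-v\cA v=pv$. Thus $E$ is absolutely continuous and, if $2\lambda\rho_0\le1$,
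\begin{equation}\label{mono}
E'\ge(1-2\lambda\rho_0)\sum_{j\le r}(v^{(j)})^2+pv\ge\beta v\ge0 .
\end{equation}

We first bound $E$ from above. For an interval $V\subset W$ of length $\delta$,
\begin{equation}\label{smallE}
\int_Vv\le\Gamma\beta\delta^{2r+1}\quad\Longrightarrow\quad|E|\lesssim\beta^2\delta^{2r+1}\ \text{ at the midpoint of }V.
\end{equation}
To see this, take a smooth cut-off $\chi$ supported in $V$ and equal to $1$ on $\frac13V$. Then
\[
\mu(\tfrac13V)\le\int v\,\cA\chi+\int p\chi\lesssim\beta\delta .
\]
By (\ref{ode}), $|v^{(i)}|\lesssim\beta\delta^{2r-i}$ on $\frac13V$ for $i<2r$. Each term of $E$ contains two derivatives of total order at most $2r-1$, and (\ref{smallE}) follows.

We now bound $E$ from below. Let $M$ be a large integer and $\eta=\frac12(2M)^{-2r}$. We claim that, if $E(t_0)>0$ and $[t_0,t_0+\rho]\subset W$, then
\begin{equation}\label{growth}
E(t_0+\rho)\ge\eta\beta^2\rho^{2r+1}.
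\end{equation}
Suppose that this fails. By (\ref{mono}), $\int_{t_0}^{t_0+\rho}v\le\eta\beta\rho^{2r+1}$. Cut $[t_0+\rho/2,t_0+\rho]$ into $M$ intervals of length $\delta=\rho/(2M)$. On one of them $\int v\le\beta\delta^{2r+1}$. By (\ref{smallE}) and the monotonicity of $E$,
\[
E(t_0+\rho/2)\le cM^{-2r-1}\beta^2(\rho/2)^{2r+1}<\eta\beta^2(\rho/2)^{2r+1},
\]
provided that $M$ is large. So (\ref{growth}) also fails for $\rho/2$. By iteration $E(t_0)\le0$, a contradiction. The same argument applies to the left of a point where $E<0$.

Let $F=\{E=0\}$ if this set is nonempty. Otherwise let $F$ be the left end of $W$ if $E>0$, and the right end if $E<0$. By (\ref{mono}), $F$ is an interval and $v=0$ on $F^\circ$. By (\ref{growth}) and its mirror image, $|E(t)|\ge\eta\beta^2\dist(t,F)^{2r+1}$ on $W$. A rich interval satisfies the hypothesis of (\ref{smallE}), by (\ref{richeq}). Comparing the two bounds at its midpoint gives (\ref{attracteq}).
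\end{proof}

\begin{theorem}\label{cover}
Under (\ref{H1}) and (\ref{H2}), for $0<h\le1$, a subset of $\Sigma$ whose points are at mutual distance at least $h$ has at most $c\,n\log^2(2/h)$ points. The constant does not depend on $n$, $(x_i)$, $\gamma$, $\omega$ or $b$.
\end{theorem}

\begin{proof}
Put $\Lambda=\log(2/h)$. After removing the points of $\Delta_0$, the subset splits into at most $cn$ parts, each contained in an admissible interval. Let $X\subset\partial Z$ be one part. We show that $\#X\lesssim\Lambda^2$, and we may assume $\#X>2r$.

\emph{Step 1.} Let $W$ be an admissible interval on which $p$ does not vanish and $\max|p|\le4\cdot5^{2k}\min|p|$. We claim that $\#(X\cap W)\lesssim\Lambda$. If $p<0$, this is Proposition \ref{rich}. If $p>0$, take $F$ from Proposition \ref{attract}. No point of $X$ lies in $F^\circ$. Let $d_1<d_2<\cdots$ be the distances to $F$ of the points of $X\cap W$ on one side of $F$. Any $2r+1$ consecutive points span a rich interval, so
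\[
d_{i+2r}\le c\,(d_{i+2r}-d_i),\qquad\text{that is,}\qquad d_i\le(1-1/c)\,d_{i+2r}.
\]
Since $h\le d_i\le1$ for $i\ge2$, the claim follows.

\emph{Step 2.} Fix $x\in X$. The polynomial $p_x$ is not zero. Otherwise (\ref{richeq}) would give $v=0$ on the convex hull of $X$, and the inner points of $X$ would not belong to $\partial Z$. Consider the annuli
\[
A_\rho=\{t:\ \rho<|t-x|\le2\rho\},\qquad \rho=2^{-1},2^{-2},\dots
\]
Call $A_\rho$ \emph{exceptional} if $p_x$ has a complex root $\zeta$ with $\rho/2<|\zeta-x|<4\rho$. There are at most $6k$ exceptional annuli.

Suppose that $A_\rho$ is not exceptional, and let $\beta$ be the maximum of $|p_x|$ on $[x-2\rho,x+2\rho]$. For $s$ in this interval, $t\in A_\rho$ and any root $\zeta$, we have $|s-\zeta|\le5|t-\zeta|$. Hence $5^{-2k}\beta\le|p_x|\le\beta$ on $A_\rho$. If one of the two halves of $A_\rho$ contains more than $2r$ points of $X$, let $W$ be their convex hull. The convex hull of $W\cup\{x\}$ is rich, so (\ref{richeq}) gives $\frac125^{-2k}\beta\le|p|\le2\beta$ on $W$. By Step 1, $\#(X\cap A_\rho)\lesssim\Lambda$.

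At most $c\Lambda$ annuli meet $X$. There is therefore an integer $M\lesssim\Lambda^2$, independent of $x$, such that every set of at least $M$ points of $X\setminus\{x\}$ meets an exceptional annulus around $x$.

\emph{Step 3.} Suppose that $X$ contains a set $X_0$ of $6^{6k+1}M$ points. Cut $X_0$ into six consecutive groups of equal size, and let $X_1$ be a group of smallest diameter. At least three groups lie on one side of $X_1$. The third of them, $Y_1$, satisfies $\dist(X_1,Y_1)>2\diam X_1$. Repeat the construction inside $X_1$, and so on. We obtain sets $X_i,Y_i\subset X_{i-1}$, for $1\le i\le6k+1$, with
\[
\#Y_i\ge M,\qquad \dist(X_i,Y_i)>2\diam X_i .
\]
Choose $x\in X_{6k+1}$. No annulus around $x$ meets both $X_i$ and $Y_i$, so none meets two of the sets $Y_i$. By Step 2 there are $6k+1$ exceptional annuli around $x$, which is impossible.
\end{proof}

\section{Adaptive Discretization of the Smoothing Problem}

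Let $\Delta\supset\Delta_0$ be a finite subdivision of $[0,1]$, whose closed intervals we call cells, and let $d\ge3m$. Let $H_{\Delta,d}$ be the space of functions of $H$ which belong to $\Pi_d$ on each cell, with the norm of $H$. The discretized problem is
\begin{equation}\label{PD}\tag{$P_{\Delta,d}$}
\min_{u\in H_{\Delta,d}\cap C}J(u).
\end{equation}
Its feasible set contains $bt^k/k!$, so it has a unique solution $\hu_{\Delta,d}$. We measure the quality of $\Delta$ by
\[
\Theta(\Delta)^2=\sum_{q\not\subset Z}\mu(q^\circ)^2\,|q|^{2r-1},
\]
where the sum runs over the cells which are not contained in $Z$.

\begin{prop}\label{apriori} \textbf{Discretization error.}
\[
J(\hu_{\Delta,d})-J(\hu)\lesssim\kappa\big(\Theta(\Delta)^2+4^{-d}B^2\big).
\]
\end{prop}

\begin{proof}
We construct a function $z\ge0$ such that $\hu^{(k)}+z$ is piecewise polynomial. On the cells contained in $Z$ we take $z=0$.

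Let $q=[a,a+h]$ be another cell, and let $G$ be the causal fundamental solution of $\cP$. By (\ref{local}),
\[
\hu=f+(-1)^kG^{(k)}*(\mathbf 1_{q^\circ}\mu)\ \text{ on }q,\qquad\cP f=0 .
\]
The $m$-th derivative of the convolution is bounded by $c\,\mu(q^\circ)h^{r-1}$. By (\ref{bounds}), $\|f\|_q\lesssim B$. Then (\ref{ode}) and the equation $\cP f=0$ give $\|f^{(i)}\|_q\le c^{i+1}h^{-2m}B$ for all $i$. Since $d\ge3m$, the Taylor polynomial $T$ of degree $d$ of $f$ at $a$ satisfies
\[
\|(f-T)^{(m)}\|_q\le\frac{c^{d+2}B}{(d+1-m)!}\lesssim2^{-d}B .
\]
Thus $\psi=(\hu-T)^{(k)}$ satisfies
\[
\|\psi^{(r)}\|_q\lesssim M_q:=\mu(q^\circ)h^{r-1}+2^{-d}B .
\]
Let $\psi_1\in\Pi_{2r-1}$ have the same derivatives of order $<r$ as $\psi$ at both ends of $q$. Hermite interpolation reproduces $\Pi_{r-1}$, so by scaling $\|(\psi-\psi_1)^{(r)}\|_q\lesssim M_q$. Taylor's formula at the nearest end gives
\[
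|\psi-\psi_1|\le\psi_2:=c\,M_qh^{-r}(t-a)^r(a+h-t)^r .
\]
We set $z=\psi_1+\psi_2-\psi$ on $q$. Then $0\le z\lesssim M_qh^r$ and $|z^{(r)}|\lesssim M_q$. The derivatives of $z$ of order $<r$ vanish at both ends, and $\hu^{(k)}+z\in\Pi_{d-k}$ on $q$.

The function $w=\hu+I^kz=\hu+I^mz^{(r)}$ therefore belongs to $H_{\Delta,d}\cap C$. By (\ref{gap}),
\[
J(w)-J(\hu)\lesssim\kappa\|z^{(r)}\|_{L^2}^2+\int z\,d\mu\lesssim\kappa\sum_{q\not\subset Z}M_q^2|q| ,
\]
which is the stated bound.
\end{proof}

The quantity $\Theta(\Delta)$ depends on the unknown solution. The algorithm below reduces it using only the computable function $g_u$. Fix an integer $c_0\ge1$ such that $\mu([0,1])\le c_0B$ for all data, as (\ref{bounds}) allows. Two more integer constants $c_1,c_2$ are chosen in Section 5. Put
\[
\eps_j=2^{-j}c_0B,\qquad d_j=3m+j,\qquad \nu=\big\lceil c_2\kappa^{2/(2r-1)}\big\rceil .
\]
Starting from $\Delta_0$, we pass from $\Delta_j$ to $\Delta_{j+1}$ as follows.

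\begin{enumerate}
\item \emph{Solve.} Find $u_j\in H_{\Delta_j,d_j}\cap C$ with $J(u_j)\le J(\hu_{\Delta_j,d_j})+\eps_j^2$.

\item \emph{Remove nodes.} For $\Delta_0\subset\Delta'\subset\Delta_j$, let $\tilde g$ be the $L^2$ projection of $g_{u_j}$ onto the possibly discontinuous functions which belong to $\Pi_{2m-1}$ on each cell of $\Delta'$. Choose $\Delta'$ with the fewest nodes such that $\|\tilde g-g_{u_j}\|_{L^2}\le c_1\kappa\eps_j$.

\item \emph{Grade.} On each cell $V$ of $\Delta'$, let $\pi$ be the polynomial $\tilde g^{(r)}$. Call an interval $Q$ with midpoint $t_Q$ \emph{accepted} if
\begin{equation}\label{test}
4Q\subset V,\qquad 3|Q|\le\rho_0,\qquad \sum_{i\ge1}\frac{|\pi^{(i)}(t_Q)|}{i!}(2|Q|)^i\le\frac12|\pi(t_Q)| .
\end{equation}
Bisect $V$ repeatedly, stopping at the intervals which are accepted or have length at most $4^{-j}$.

\item \emph{Refine.} Cut each of the resulting intervals into $\nu$ equal parts. These are the cells of $\Delta_{j+1}$.
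\end{enumerate}

The polynomial $\pi$ estimates the density of $\mu$. Step 3 grades the subdivision towards its roots because, inside an interval where the constraint appears to be active, these are the places where $\hu^{(k)}$ may still leave the bound.

\section{Convergence result}

Two intermediate results are needed. The first controls the number of nodes, and the second the reduction of the error.

\begin{prop}\label{remove} \textbf{Removal of nodes.}
Let $c_1$ be a sufficiently large constant. If $\Theta(\Delta_j)\le\eps_j$, then Step 2 can be carried out, and
\[
J(u_j)-J(\hu)\lesssim\kappa\eps_j^2,\qquad \|\tilde g-g\|_{L^2}\lesssim\kappa\eps_j,\qquad \#\Delta'\lesssim n(j+\log2n)^2 .
\]
\end{prop}

\begin{proof}
The first bound follows from Proposition \ref{apriori}. With (\ref{gap}) and (\ref{gstab}) it gives
\begin{equation}\label{gj}
\|g_{u_j}-g\|_{L^2}\lesssim\kappa\eps_j .
\end{equation}
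By Theorem \ref{cover}, $\Sigma$ is covered by $M\lesssim n\log^2(2/h)$ closed intervals $O_i\subset[0,1]$ of length at most $2h$. Their total length is at most $cn\sqrt h$. Taking for $h$ a small constant times $16^{-j}n^{-2}$, we make it at most $4^{-j}$, with $M\lesssim n(j+\log2n)^2$.

Form $\Delta''\subset\Delta_j$ by keeping $\Delta_0$ and, for each end of each $O_i$, that point if it is a node, and the two adjacent nodes otherwise. Then $\#\Delta''\le n+2+4M$. A cell of $\Delta''$ which is not a cell of $\Delta_j$ has no end of an $O_i$ in its interior. So each cell $q$ of $\Delta''$ is of one of three kinds.
\begin{itemize}
\item Its interior does not meet $\Sigma$. Then $g\in\Pi_{2m-1}$ on $q^\circ$, by (\ref{gpoly}).
\item It is a cell of $\Delta_j$ not contained in $Z$. By (\ref{g}), the squared distance in $L^2(q)$ from $g$ to $\Pi_{r-1}$ is at most $\mu(q^\circ)^2|q|^{2r-1}$. The sum over these cells is at most $\eps_j^2$.
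\item It is contained in some $O_i$. Since $|g|\le c_0B$, the integral of $g^2$ over all these cells is at most $\eps_j^2$.
\end{itemize}
Hence $g$ is within $2\eps_j$ of a piecewise polynomial of degree $<2m$ on $\Delta''$. By (\ref{gj}), $\Delta''$ satisfies the condition of Step 2 when $c_1$ is large. Thus $\#\Delta'\le\#\Delta''$, and the bound on $\tilde g-g$ follows from (\ref{gj}).
\end{proof}

\begin{prop}\label{alt} \textbf{Accepted intervals.}
If $Q$ is accepted, then either $Q\subset Z$ or
\[
\mu(Q)^2|Q|^{2r-1}\lesssim\|g-\tilde g\|_{L^2(3Q)}^2 .
\]
\end{prop}

\begin{proof}
Put $\rho=|Q|$, $\beta=\pi(t_Q)$ and $e=\|g-\tilde g\|_{L^2(3Q)}$. By (\ref{test}), $3Q$ is admissible and $|\pi-\beta|\le|\beta|/2$ on it. For smooth $\chi$ supported in $3Q$, integration by parts gives
\begin{equation}\label{weak}
\Big|\int\chi\,d\mu-\int\chi\pi\,dt\Big|\le e\,\|\chi^{(r)}\|_{L^2}.
\end{equation}
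Let $\delta>0$ be a small constant, fixed by the argument below. If $\beta\le\delta^{-r-1}e\rho^{-r-1/2}$, a cut-off equal to $1$ on $Q$ gives $\mu(Q)\lesssim\delta^{-r-1}e\rho^{1/2-r}$, which is the second alternative. We therefore assume
\[
e<\delta^{r+1}\beta\rho^{r+1/2},
\]
so that $\beta>0$, and prove that $Q\subset Z$.

Take in (\ref{weak}) a bump supported inside a subinterval of $3Q$ of length $\delta\rho$. Then $\int\chi\pi$ is of order $\delta\beta\rho$, while the right side is at most $c\,\delta^{3/2}\beta\rho$. So the interior of every such subinterval meets $Z$. Let $W$ be the convex hull of $Z\cap3Q$. It contains $2Q$, and each of its points lies in a rich subinterval of $W$ of length at most $c\delta\rho$. By (\ref{richeq}) and (\ref{memory}), with $x=t_Q$,
\begin{equation}\label{vsmall}
\|v\|_W+\|p-p_x\|_W\lesssim(\delta\rho)^{2r}\|p\|_W .
\end{equation}

Let $\theta=\|p_x-\pi\|_{3Q}$, and let $\chi\ge0$ be a fixed bump rescaled to $Q$. We integrate the identity
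\[
p_x-\pi=(p_x-p)+(\mu-\pi)-\cA v
\]
against $\phi=\chi\,(p_x-\pi)$. Since $p_x-\pi\in\Pi_{2m}$, the left side gives at least $\rho\theta^2/c$, and $|\phi^{(i)}|\lesssim\rho^{-i}\theta$ for $i\le2r$. By (\ref{weak}) and (\ref{vsmall}),
\[
\rho\theta^2\lesssim\rho\theta\big(\delta^{2r}\|p\|_W+\delta^{r+1}\beta\big).
\]
Thus $\|p-\pi\|_W\lesssim\delta^2(\|p\|_W+\beta)$. For small $\delta$ this implies $\beta/4\le p\le2\beta$ on $W$.

Proposition \ref{attract} now applies with $\Gamma=8$. Every point of $W\supset2Q$ is within $c\delta\rho$ of the interval $F$. For small $\delta$ it follows that $Q\subset F^\circ\subset Z$.
\end{proof}

\begin{theorem}\label{conv}
Assume (\ref{H1}) and (\ref{H2}). There are constants $c_1,c_2$, depending only on the inner product and on $k$, such that for all data and all $j\ge0$ the algorithm produces $u_j\in C$ with
\[
\|u_j-\hu\|_H^2\le J(u_j)-J(\hu)\lesssim\kappa B^24^{-j},\qquad
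\#\Delta_j\lesssim\kappa^{2/(2r-1)}\,n\,(j+\log2n)^3 .
\]
For the projection problem, $\kappa=1$.
\end{theorem}

\begin{proof}
We prove by induction that $\Theta(\Delta_j)\le\eps_j$. This holds for $j=0$, since $\Theta(\Delta_0)\le\mu([0,1])$. Assume it for $j$, so that Proposition \ref{remove} applies.

Let $V$ be a cell of $\Delta'$. Let $\Omega$ consist of the ends of $V$ and, if $\pi\ne0$, the complex roots of $\pi$. When $\pi(t)\ne0$,
\[
\sum_{i\ge0}\frac{|\pi^{(i)}(t)|}{i!}s^i\le|\pi(t)|\prod_{\zeta}\Big(1+\frac s{|t-\zeta|}\Big)\qquad(s\ge0),
\]
the product being over the roots with multiplicity. Hence an interval $Q\subset V$ which is not accepted satisfies $\dist(t_Q,\Omega)\lesssim|Q|$; this is also true when one of the first two conditions in (\ref{test}) fails. So a bounded number of intervals of each generation are bisected. There are at most $2j+1$ generations, and Step 3 cuts $V$ into at most $c(j+1)$ intervals. This gives
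\[
\#\Delta_{j+1}\lesssim\nu\,(j+1)\,n\,(j+\log2n)^2 .
\]

Let $Q$ be an accepted interval produced by Step 3, and let $t\in3Q$. By (\ref{test}), $\dist(t_Q,\Omega)\ge2|Q|$, so $\dist(t,\Omega)\ge|Q|/2$. The parent of $Q$ was not accepted, so $\dist(t,\Omega)\lesssim|Q|$. Each point $t$ therefore belongs to a bounded number of the intervals $3Q$. By Propositions \ref{alt} and \ref{remove},
\[
\sum_{Q\text{ accepted},\ Q\not\subset Z}\mu(Q^\circ)^2|Q|^{2r-1}\lesssim\|g-\tilde g\|_{L^2}^2\lesssim\kappa^2\eps_j^2 .
\]
The other intervals have length at most $4^{-j}$, and the same sum over them is at most $4^{-j}\mu([0,1])^2\le\eps_j^2$. Step 4 divides both sums by at least $\nu^{2r-1}$. Hence
\[
\Theta(\Delta_{j+1})^2\le c\,\nu^{1-2r}\kappa^2\eps_j^2\le\eps_{j+1}^2
\]
when $c_2$ is large. This completes the induction. The error bound follows from Proposition \ref{remove} and (\ref{gap}).
\end{proof}

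\begin{remark}
For a two-sided constraint $b\le u^{(k)}\le b'$ with $b<b'$, the same argument gives an error $O(2^{-j})$ with $O(j^3)$ nodes, but the constants and the starting grid depend on the data. The Lagrange multiplier rule gives a signed measure $\mu$ in (\ref{kkt}), nonnegative on the lower contact set and nonpositive on the upper one. Use $|\mu|$ in $\Theta$, and enlarge $B$ so that (\ref{bounds}) holds with $|\mu|$. Add to $\Delta_0$ a grid of step $h_0$, so fine that on each cell $\hu^{(k)}$ stays at distance at least $(b'-b)/3$ from one of the two bounds. On that cell the local results apply to the other bound, up to a change of sign. The correction $z$ of Proposition \ref{apriori} is at most $cBh_0$ in absolute value, so it respects both bounds when $h_0$ is small.
\end{remark}

\section{Complexity result}

We now count bit operations. The inner product and $k$ are fixed, and we assume that
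\begin{equation}\label{H3}\tag{$H3$}
\text{the numbers $a_j$ and the coefficients of $S$ are rational.}
\end{equation}
This holds for the Mat\'ern kernels with rational $\theta$, because the stationary covariance of the first $m$ derivatives (orders $0$ to $m-1$) solves a linear system with rational coefficients. The data and the accuracy $\eps\in(0,1)$ are rational, and \emph{polynomial time} means polynomial in their total binary length. Finding an admissible value of each constant above is part of writing the algorithm for the given norm.

We use the following consequence of the ellipsoid method (Gr\"otschel, Lov\'asz and Schrijver \cite[Theorem 4.3.13]{GLS}).

\begin{quote}
Let $\mathcal K\subset\RR^s$ be a compact convex set which contains the ball of center $a$ and radius $R_1>0$, and lies in the ball of center $a$ and radius $R_2$. Let $f$ be convex on $\RR^s$ and $R_3$-Lipschitz on the concentric ball of radius $R_2+1$. Suppose that, at rational points, membership in $\mathcal K$ can be tested, and $f$ can be evaluated to any prescribed accuracy, in polynomial time. Then a rational point of $\mathcal K$ at which $f$ is within $\eps$ of its minimum can be found in time polynomial in $s$ and in the binary length of $a,R_1,R_2,R_3,\eps$.
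\end{quote}
The cited theorem returns a point arbitrarily close to $\mathcal K$, and a small move towards $a$ puts it in $\mathcal K$.

\begin{prop}\label{proj} \textbf{Computation of $P_C$.}
Assume (\ref{H3}) and let $\omega=0$. One can compute in polynomial time a piecewise polynomial $u\in C$, with rational nodes and coefficients, such that $J(u)-J(\hu)\le\eps^2$. In particular
\[
\Big\|u-P_C\Big(\sum_i\gamma_iK(\cdot,x_i)\Big)\Big\|_H\le\eps .
\]
\end{prop}

\begin{proof}
By Theorem \ref{conv}, it suffices to run the algorithm up to an index $j\lesssim\log(2B/\eps)$. Here $\nu$ is a constant, and the numbers of nodes and the degrees are polynomially bounded. Only the subdivision is passed from one iteration to the next. At iteration $j$, a common denominator of its nodes is multiplied by $4^j\nu$, so the nodes have polynomial binary length. It remains to examine one iteration.

In Step 1, take as coordinates $\xi$ on $H_{\Delta_j,d_j}$ the numbers $u^{(i)}(0)$, $i<m$, and the coefficients of $u^{(m)}$ in the Legendre basis of each cell. If $h$ is the smallest length of a cell, then
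\[
\sqrt{h/d_j}\,|\xi|\lesssim\|u\|_H\lesssim|\xi| .
\]
The function $J$ is a quadratic polynomial in $\xi$ with computable rational coefficients. Membership in $C$ is the nonnegativity of finitely many rational polynomials on intervals, which Sturm sequences decide in polynomial time. Since $\|u^{(k)}\|_{[0,1]}\lesssim\|u\|_H$, the feasible set contains a ball of constant radius around $(b+1)t^k/k!$. By Proposition \ref{apriori}, (\ref{gap}) and (\ref{bounds}), the minimizer is within $cB\sqrt{d_j/h}$ of this point. We intersect the feasible set with a ball of that size and apply the result quoted above.

In Step 2, $g_{u_j}$ is a rational piecewise polynomial. For each pair of nodes not separated by a point of $\Delta_0$, its squared $L^2$ distance to $\Pi_{2m-1}$ between these nodes is a rational number, obtained by linear algebra. Dynamic programming gives the smallest total error for each number of cells, and hence $\Delta'$. Steps 3 and 4 consist of polynomially many rational operations and comparisons.
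\end{proof}

The factor $\kappa$ in Theorem \ref{conv} grows like $1/\sigma^2$. To obtain a cost which is also polynomial in $\log(1/\sigma)$, we combine Proposition \ref{proj} with the equations (\ref{MUeq}). From now on $J$, $\hu$ and $\alpha$ refer to the smoothing problem, and
\[
B=\Big(1+\frac n{\sigma^2}\Big)\Big(1+|b|+\frac1{\sigma^2}\sum_i|y_i|\Big),\qquad \Lambda=\log\frac{2nB}{\eps}.
\]

\begin{theorem}\label{main}
Fix the inner product and $k$, and assume (\ref{H1}), (\ref{H2}) and (\ref{H3}). There is an algorithm which, given rational numbers $x_i\in[0,1]$, $y_i$, $b$, $\sigma^2>0$ and $\eps\in(0,1)$, returns in polynomial time a piecewise polynomial $u$ such that
\[
u\in C\qquad\text{and}\qquad\|u-\hu\|_H\le\eps,
\]
where $\hu$ minimizes (\ref{smoothing}) over $C$. The function $u$ has at most $cn\Lambda^3$ pieces, of degree at most $c\Lambda$.
\end{theorem}

\begin{proof}
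For $\tau\in\RR^n$, let $u_\tau=P_C(\sum_i\tau_iK(\cdot,x_i))$ and
\[
\Psi(\tau)=\max_{u\in C}\Big\{2\sum_i\tau_iu(x_i)-\|u\|_H^2\Big\}+\sigma^2|\tau|^2-2\sum_i\tau_iy_i .
\]
The maximum is attained at $u_\tau$. The function $\Psi$ is convex, and Proposition \ref{proj} evaluates it to any accuracy in polynomial time. The vector $2(u_\tau(x_i)+\sigma^2\tau_i-y_i)_i$ is a subgradient, so (\ref{bounds}) with $\omega=0$ gives a Lipschitz constant of polynomial binary length on any ball whose radius has polynomial binary length.

By (\ref{kkt}), $u_\alpha=\hu$, where $\alpha_i=(y_i-\hu(x_i))/\sigma^2$. Using $\hu$ as a competitor in the maximum,
\[
\Psi(\tau)-\Psi(\alpha)\ge2\sum_i(\tau_i-\alpha_i)(\hu(x_i)-y_i)+\sigma^2(|\tau|^2-|\alpha|^2)=\sigma^2|\tau-\alpha|^2 .
\]
By (\ref{bounds}), $|\alpha|\le cB$. We minimize $\Psi$ on the ball of radius $cB$ by the ellipsoid method, to within a small constant times $\sigma^2\eps^2/n$. This gives a rational $\tau$ for which $\sum_i|\tau_i-\alpha_i|$ is at most a small constant times $\eps$. As $P_C$ is $1$-Lipschitz, $\|u_\tau-\hu\|_H\le\eps/2$. A last application of Proposition \ref{proj} gives $u\in C$ within $\eps/2$ of $u_\tau$. Its size is bounded by Theorem \ref{conv}, with $\kappa=1$ and $j\lesssim\Lambda$.
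\end{proof}

\section{Stochastic Correspondence of the Adaptive Discretization}

The problems (\ref{PD}) have the Bayesian interpretation that Bay and Grammont \cite{BG} found for their own discretization, by the same argument. Let $U$ be the centered Gaussian process with covariance $K$. Take an orthonormal basis $(e_l)$ of $H_{\Delta,d}$, and let $\xi_l$ be the image of $e_l$ under the isometry $K(\cdot,t)\mapsto U(t)$. The $\xi_l$ are independent standard Gaussian variables, and
\[
U_{\Delta,d}(t):=\sum_l\xi_le_l(t)=\mathbb E\,[\,U(t)\mid(\xi_l)_l\,].
\]
We observe $Y_i=U_{\Delta,d}(x_i)+\zeta_i$, with independent $\mathcal N(0,\sigma^2)$ errors $\zeta_i$.

\begin{theorem}\label{map}
Under (\ref{H1}) and (\ref{H2}), the MAP of $U_{\Delta,d}$, given $U_{\Delta,d}\in C$ and $Y_i=y_i$ for all $i$, is $\hu_{\Delta,d}$. For all data and all $\eps\in(0,1)$, there are $\Delta$ and $d$, depending on the data, such that
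\[
\dim H_{\Delta,d}\lesssim n\Lambda^4\qquad\text{and}\qquad\|\hu_{\Delta,d}-\hu\|_H\le\eps .
\]
Under (\ref{H3}), and for rational inputs, they can be computed in polynomial time.
\end{theorem}

\begin{proof}
With respect to Lebesgue measure on $H_{\Delta,d}$, the density of $U_{\Delta,d}$ is proportional to $\exp(-\|u\|_H^2/2)$. The set $C\cap H_{\Delta,d}$ has the interior point $(b+1)t^k/k!$, so it has positive probability. By Bayes' formula, the posterior density is proportional to $\mathbf 1_C(u)\exp(-J(u)/2)$, and its maximizer is $\hu_{\Delta,d}$.

Let $\eps'\in(0,1)$. Since $\hu=u_\alpha$, Theorem \ref{conv} with $\omega=0$ and $\gamma=\alpha$ gives $\Delta$, $d$ and $u\in H_{\Delta,d}\cap C$ such that
\[
\|u-\hu\|_H\le\eps',\qquad\dim H_{\Delta,d}\lesssim n\log^4(2nB/\eps').
\]
Under (\ref{H3}), Theorem \ref{main} computes such a triple in polynomial time. By (\ref{gap}), (\ref{bounds}) and $\kappa\le B$,
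\[
\|\hu_{\Delta,d}-\hu\|_H^2\le J(u)-J(\hu)\lesssim\kappa\eps'^2+B\eps'\lesssim B\eps' .
\]
It remains to take for $\eps'$ a small constant times $\eps^2/B$.
\end{proof}

\section{Conclusion}

For a fixed Sobolev norm with constant rational coefficients and a lower bound on one derivative of order $k<m$, constrained optimal smoothing on an interval is solvable in polynomial time. So is the projection in the formula of Micchelli and Utreras. The reason is that the boundary of the contact set occupies only a polylogarithmic number of intervals at each resolution, and that an approximate solution tells where to refine next. The discrete solutions remain MAP estimators of finite-dimensional Gaussian models.

The result is a worst-case guarantee. Its constants grow quickly with the order, the powers of the logarithms have not been optimized, and we have not tested the algorithm numerically. Theorem \ref{map} concerns the mode and not the whole posterior distribution. Mat\'ern kernels of other smoothness, simultaneous constraints on several derivatives, and functions of several variables are not covered.

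\end{document}
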